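# Which Confidence Bounds Survive Inheritance? Sharp Thresholds for LUCIE

Claude

*Autonomous unpublished manuscript*

## 1 NOTATIONS

LUCIE [12] selects the elites of a $(\mu+\lambda)$ evolutionary algorithm with the bandit method LUCB [10], and lets each elite keep its evaluations. These evaluations are the reason the elite survived, so they are a biased sample. We ask **which confidence radii remain correct under this inheritance**. This section fixes the objects and summarizes the answer.

**Individuals.** Let $n=\mu+\lambda$ and $0<\delta\le 1/2$. Individual $i$ has its own stream of i.i.d. evaluations in $[0,1]$, with mean $f_i$. Its *count* $u_i$ is the number of evaluations it has received since birth. We write $\hat f_i(u)$ for the mean of the first $u$ evaluations, and $S_i(u)=u(\hat f_i(u)-f_i)$. A *coin* has Bernoulli$(1/2)$ evaluations, and an individual of type $D_x$ always evaluates to $x$.

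Generation 1 contains $n$ new individuals. Each later generation contains the $\mu$ elites and $\lambda$ new individuals. Their laws are chosen by an *offspring rule*, which may depend on the past.

**The algorithm.** We follow the description in the appendix of [12]. A generation starts by evaluating everyone once and setting the step counter to $t=n$. Individual $i$ has confidence bounds $\hat f_i\pm\beta_i$, where $\beta_i=\beta(u_i,t)$. At each step:

- High is the set of the $\mu$ individuals with the largest empirical means.
- $h$ has the smallest lower bound in High, and $l$ has the largest upper bound outside High.
- If $\hat f_l+\beta_l<\hat f_h-\beta_h+\epsilon$, then High is returned and the others are discarded. Otherwise $h$ and $l$ are evaluated once each, and $t$ increases by one.

Generation $g$ *fails*, an event written $F^g$, if it returns an individual more than $\epsilon$ below the $\mu$-th best fitness of that generation. In that case some returned $i$ and discarded $j$ satisfy $f_j>f_i+\epsilon$, and the stopping rule gives

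$$(\hat f_i-f_i)+(f_j-\hat f_j)>\beta_i+\beta_j. \tag{1}$$

Thus someone ends the generation *misrated*, meaning that its error exceeds its radius.

Counts increase in every generation. Hence an individual ends distinct generations with distinct counts, and if it ends generation $g$ with count $u$, it was born after generation $g-u$.

**Radii.** A *count radius* is a function $\beta(u)>0$ that does not depend on $t$ and tends to $0$. With such a radius every generation ends, because each nonfinal step evaluates an individual of radius at least $\epsilon/2$. The radius is *$\delta$-valid* if, for every law,

$$\mathbb P\big(\exists u:\ \hat f(u)-f\ge\beta(u)\big)\le\delta/n .$$

Reflecting the evaluations gives the same bound for the lower tail. By (1), validity guarantees failure probability at most $\delta$ when all samples are fresh. Examples include iterated-logarithm radii and normal-mixture radii [5, 8].

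Let $Q$ be the standard normal tail, and define

$$\psi(u)\overset{\rm def}=2\sqrt u\,\beta(u),\qquad W_\nu\overset{\rm def}=\sum_{u\ge1}\mathbb P_\nu\big(\hat f(u)-f>\beta(u)\big),\qquad W\overset{\rm def}=\sup_\nu W_\nu ,$$

where $\nu$ ranges over the laws on $[0,1]$. The worst-case failure frequency, over all $\epsilon>0$ and all offspring rules, is

$$R\overset{\rm def}=\sup\ \limsup_{G\to\infty}\frac1G\sum_{g\le G}\mathbb P(F^g).$$

**Results.**

1. With at least two elites, $R$ is governed by $W$. The union bound over counts, which is wasteful in a single bandit problem, becomes necessary. Every valid iterated-logarithm radius has $R=1$, however small $\delta$ is (Theorem 1).
2. In large populations, such radii fail even with i.i.d. offspring (Theorem 2).
3. With at least two elites, the threshold for correctness in each generation is $2u\beta(u)^2=\ln u+\frac12\ln\ln u$. Both coefficients are sharp (Theorem 3).
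4. For $(1+1)$ LUCIE, the threshold is $2u\beta(u)^2=\varphi^{-5}\ln u$, where $\varphi$ is the golden ratio (Theorem 4).
5. The correctness theorem of [12] is false as stated, but true for the radius used there (Theorem 5).

**Earlier work.** Shin et al. [14] determine the sign of selection bias within one bandit problem. Hu and Tang [7] describe the lock-in of lucky incumbents on a reused evaluation set, without modelling its dynamics. The guarantees of Darzi and Demir [2] concern one selection step with fresh data. Streaming algorithms [1, 9] tie their sampling to the incumbent's tenure and certify a final output on a fixed stream. A union bound over all individuals ever born protects generation $g$, but makes the radius grow with $g$. We know of no earlier characterization of the radii that work uniformly in $g$.

**Tools.** For every law, real $u\ge1$ and $z\ge0$, Pinelis [13, Corollary 2.2 and Theorem 3.1] gives

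$$\mathbb P\Big(\max_{v\le u}S(v)\ge z\sqrt u/2\Big)\le\min\{6Q(z),\,e^{-z^2/2}\}. \tag{2}$$

For a coin, the moderate deviation theorem [3, Section VII.6] gives, for all large $u$,

$$\mathbb P\big(S(u)>z\sqrt u/2\big)\ge Q(z)/2\qquad\text{whenever }0\le z\le2\sqrt{\ln u}. \tag{3}$$

## 2 PROOF OF THEOREM 1

**Claim:** Let $\mu\ge2$, $\lambda\ge1$ and $m=\min(\mu-1,\lambda)$. Every $\delta$-valid count radius satisfies

$$\frac{(1-\delta)mW}{1+(1-\delta)mW}\ \le\ R\ \le\ 2\lambda W .$$

Moreover, $W=\infty$ if and only if $\sum_uQ(\psi(u))=\infty$, and in that case $R=1$.

Series such as $W_\nu$ go back to Hsu and Robbins [6]. Validity controls whether an individual is ever overrated, whereas $W$ measures for how long. We show that LUCIE can turn each overrated count into a failed generation, because it stops examining an elite that looks safe.

Fix a law $\nu$ of mean $f<1$ and a small $\epsilon>0$. We use *noisy* individuals of law $\nu$ and *steady* individuals of type $D_{f+2\epsilon}$. A generation is *light* if it contains at most $m$ noisy individuals.

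For a noisy individual and $x>0$, call a count $u$ *$x$-lucky* if $\hat f(u)-\beta(u)>f+x$. Let $\tau_x$ be the first count with $\hat f(u)+\beta(u)\le f+x$. Let $N(x)$ be the number of $x$-lucky counts, and $L(x)$ the number of those before $\tau_x$. These variables depend only on the individual's own stream.

**Lemma 2.1.** *(a) If a light generation returns a noisy individual, then it fails, and that individual's count is $\epsilon$-lucky.*

*(b) Suppose that a noisy individual is born in generation $g$, that generations $g,\dots,g+a$ are light, and that $L(3\epsilon)>a$. Then generation $g+a$ returns it.*

*Proof.* (a) At least $n-m\ge\mu$ individuals are steady. So the generation fails, and a steady individual is discarded. By the stopping rule, every returned lower bound exceeds $f+\epsilon$.

(b) Since $m<\mu$, High always contains a steady individual. The lower bound of $h$ is therefore below $f+2\epsilon$. This has two consequences.

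First, a discarded individual has upper bound below $f+3\epsilon$, so its count is at least $\tau_{3\epsilon}$.

Second, a noisy individual at a $3\epsilon$-lucky count ranks above all steady individuals, so it is in High, and it is not $h$. It receives no further evaluation in that generation and is returned.

Counts increase one at a time. The individual is thus returned at each of its $L(3\epsilon)$ lucky counts before it can be discarded. □

*Proof of the theorem.* **Upper bound.** Each individual has at most $2W$ misrated counts in expectation. By (1), a failed generation can be charged to an individual and one of its misrated counts. No such pair is charged twice, so

$$\sum_{g\le G}\mathbb P(F^g)\le2(\mu+\lambda G)W.$$

**Lower bound.** In generation 1, and whenever all elites are steady, create $m$ noisy individuals. Let all other new individuals be steady. Every generation is then light.

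The run splits into cycles, each ending when the last noisy individual of a batch is discarded. By Lemma 2.1, every generation of a cycle fails except the last. The number of failures in cycle $k$ is at least $Y_k$, the largest value of $L(3\epsilon)$ in its batch. The $Y_k$ are i.i.d. By the strong law, the lower limit of the failure frequency is almost surely at least $\mathbb EY_1/(1+\mathbb EY_1)$.

Put $p=\delta/n$. Validity gives $\mathbb P(L(3\epsilon)\ge1)\le p$. Counting only batches with exactly one nonzero value,

$$\mathbb EY_1\ge m(1-p)^{m-1}\,\mathbb EL(3\epsilon).$$

As $x\downarrow0$, the event that $u$ is $x$-lucky and $u<\tau_x$ increases to

$$\{\hat f(u)-\beta(u)>f\}\cap\{\hat f(v)+\beta(v)>f\text{ for all }v\le u\}.$$

Both events are increasing in the independent evaluations, so they are positively correlated by Harris's inequality [4]. The second has probability at least $1-p$. Monotone convergence yields

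$$\lim_{x\downarrow0}\mathbb EL(x)\ge(1-p)W_\nu .$$

Since $(1-p)^m\ge1-\delta$, the lower bound follows by letting $\epsilon\downarrow0$ and taking the supremum over $\nu$. It gives $R=1$ when $W=\infty$.

**The series.** By (2), $W\le6\sum_uQ(\psi(u))$. Conversely, the terms with $\psi(u)>2\sqrt{\ln u}$ are at most $u^{-2}$. If the series diverges, applying (3) to the remaining terms shows that $W_\nu=\infty$ for a coin. □

## 3 PROOF OF THEOREM 2

**Claim:** Let $\mu\ge2$ and $m=\min(\mu-1,\lambda)$. Suppose that a $\delta$-valid count radius satisfies

$$2u\beta(u)^2\le\alpha\ln u+A\ln(n/\delta)\qquad\text{for all }u,$$

where $0\le\alpha<1$. There are a constant $C=C(\alpha,A)$, a tolerance $\epsilon\ge(\delta/n)^C$, and a fixed distribution on two types such that, with i.i.d. offspring from this distribution,

$$\mathbb P(F^g)\ge1-e^{-m/672}-g\,2^{-m}\qquad\text{for every }g\ge\epsilon^{-4}.$$

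Unlike in Section 2, the offspring now ignore the elites. The hypothesis covers iterated-logarithm radii and normal-mixture radii with a fixed tuning parameter. For $\mu=\lambda$ and fixed $\delta$, each generation between $\mathrm{poly}(n)$ and $2^{m/2}$ fails with probability $1-e^{-\Omega(n)}$.

We take coins as the noisy individuals and write $w(x)=\mathbb EN(x)$. Two lemmas prepare the proof.

**Lemma 3.1.** *There is $\epsilon\in[(\delta/n)^C,1/6)$ with $w(3\epsilon)\ge1$ and $w(\epsilon)\le27\,w(3\epsilon)$.*

*Proof.* Fix $\alpha'\in(\alpha,1)$ and let $T=\lceil(n/\delta)^{C'}\rceil$, with $C'$ large in terms of $\alpha$ and $A$. For $T\le u\le2T$,

$$2\sqrt u\,(\beta(u)+1/T)\le\sqrt{2\alpha'\ln u}.$$

By (3), each such count is $(1/T)$-lucky with probability at least $1/T$. Hence $w(1/T)\ge1$.

The function $w$ is nonincreasing, and $w(x)\le\sum_ue^{-2ux^2}\le1/(2x^2)$. Put $x_k=3^{-k}/T$. If $w(x_k)>27w(x_{k-1})$ for $k=1,\dots,K$, then $27^K\le9^KT^2/2$. So the first $k\ge1$ with $w(x_k)\le27w(x_{k-1})$ satisfies $3^{k-1}\le T^2/2$. Take $\epsilon=x_k\ge2/(3T^3)$. □

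**Lemma 3.2.** *For this $\epsilon$ and every $g\ge\epsilon^{-4}$, we have $\mathbb E\min\{L(3\epsilon),g\}\ge w(3\epsilon)/4$.*

*Proof.* Put $x=3\epsilon$ and fix $u$. Let $\pi(k)$ be the probability that $\tau_x\le u$, given that the first $u$ evaluations contain $k$ ones. It does not depend on the Bernoulli parameter. It is nonincreasing in $k$, as one sees by turning a uniformly chosen zero into a one.

If $k$ makes $u$ an $x$-lucky count, then $k>u(1/2+x)$. Under the parameter $1/2+x$, there are at most $k$ ones with probability at least $1/2$. Validity for that parameter gives $\pi(k)/2\le\delta/n\le1/4$. So, given that $u$ is lucky, it precedes $\tau_x$ with probability at least $1/2$. Summing over $u\le g$,

$$\mathbb E\min\{L(x),g\}\ge\frac12\Big(w(x)-\sum_{u>g}e^{-18u\epsilon^2}\Big).$$

The last sum is at most $1/(324g\epsilon^4)\le1/2$, and $w(x)\ge1$. □

*Proof of the theorem.* Start with $\mu$ steady parents. Make each offspring a coin with probability $q$ and steady otherwise, where

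$$q\lambda\,(1+w(\epsilon))=m/6.$$

Suppose that $g'$ is the first generation that is not light. By Lemma 2.1(a), each of its coins born in generation $g'-a$ has $N(\epsilon)\ge a$. The number of all coins born by generation $g'$ that meet this condition is a sum of independent indicators, with mean at most $m/6$. By the Chernoff bound, it exceeds $m$ with probability at most $(e/6)^m\le2^{-m}$. Thus generations $1,\dots,g$ are all light except with probability $g2^{-m}$.

Now count the coins born in some generation $g-a$, with $0\le a<g$, that have $L(3\epsilon)>a$. This is also a sum of independent indicators. Its mean is

$$q\lambda\,\mathbb E\min\{L(3\epsilon),g\}\ge\frac m6\cdot\frac{w(3\epsilon)/4}{28\,w(3\epsilon)}=\frac m{672}.$$

It vanishes with probability at most $e^{-m/672}$. Outside these two exceptional events, Lemma 2.1 shows that generation $g$ fails. □

## 4 PROOF OF THEOREM 3

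**Claim:** Suppose that $\beta(u,t)\ge\beta(u)$, that $\psi(u)=2\sqrt u\,\beta(u)$ is nondecreasing, and that

$$V\overset{\rm def}=\sum_{u\ge1}Q(\psi(u))\ln\ln(u+15)\le\frac1{10}.$$

Then $\mathbb P(F^g)\le CnV\ln(1/V)$ for all $\mu,\lambda,\epsilon,g$ and all offspring rules, with an absolute constant $C$.

In particular, let $2u\beta(u)^2=\ln u+c\ln\ln(eu)+\kappa$, with $c\ge0$.

- If $c>1/2$, then $\kappa=\ln(n/\delta)+\ln\ln(n/\delta)+O_c(1)$ ensures $\mathbb P(F^g)\le\delta$ for every $g$.
- If $c\le1/2$ and $\mu\ge2$, then $R=1$ for all sufficiently large $\kappa$.

Theorem 1 only controls an average over generations. To control a prescribed generation, we combine the usual peeling of counts into blocks [5, 8] with the fact that only $\mu$ individuals pass from one generation to the next.

Assume $\psi$ is nondecreasing and $\psi(1)\ge1$, which holds when $V\le1/10$. For $U=2^j$, write $z=\psi(U)$ and cut $[U,2U)$ into $\lceil z^2\rceil\le2z^2$ equal *blocks* $[a,b)$. Each has $b/a\le1+z^{-2}$.

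**Lemma 4.1.** *For each individual and each block,*

$$\mathbb P\big(\exists u\in[a,b):\ S(u)\ge z\sqrt a/2\big)\le6e\,Q(z).$$

*Consequently, for fixed $\alpha>0$, a count radius with $2u\beta(u)^2\ge\alpha\ln u+\kappa$ is $\delta$-valid once $\kappa$ is large.*

*Proof.* By (2), the probability is at most $6Q(z\sqrt{a/b})\le6Q(z-1/(2z))$. The normal hazard rate at $y\ge0$ is at most $y+1$, so this is at most $6eQ(z)$. For the consequence, sum over all blocks with $z_j^2=2(\alpha j\ln2+\kappa)$. The total is at most $12e\sum_jz_j^2Q(z_j)$, which tends to $0$ as $\kappa\to\infty$. □

**Lemma 4.2.** *Let $\beta(u)$ have nondecreasing $\psi$ and $V\le1/10$. Whatever radius LUCIE itself uses, the probability that someone ends generation $g$ with $|\hat f_i-f_i|>\beta(u_i)$ is at most $CnV\ln(1/V)$.*

*Proof.* By symmetry we treat positive errors. Fix a block and consider individuals whose final count lies in it. A positive error exceeding the radius implies $S(u)\ge z\sqrt a/2$. It also requires $\beta(u)<1$, so we may assume $z^2<8U$. Put

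$$w_j=UQ(z)\le V,\qquad\Lambda=\ln(z^3/w_j)\ge1,\qquad d=\lceil16U\Lambda/z^2\rceil\le32U\Lambda/z^2 .$$

**Young individuals.** At most $nd$ individuals were born in the last $d$ generations. By Lemma 4.1, they contribute at most $6e\,nd\,Q(z)=O(nw_j\Lambda/z^2)$.

**Old individuals.** Every other candidate was returned by generation $g-d$ and is evaluated at least $d$ more times. It also belongs to the set $I$ of individuals born after generation $g-2U$ and by generation $g-d$. This set has at most $2nU$ members.

Put $\theta=2z/\sqrt a$ and $M_i(u)=\exp(\theta S_i(u)-\theta^2u/8)$. By Hoeffding's lemma, both $M_i(u)$ and $\sqrt{M_i(u)}\,e^{\theta^2u/32}$ are supermartingales. An error in the block requires

$$M_i(u)\ge B\overset{\rm def}=e^{(z^2-1)/2}.$$

Condition on the history at the end of generation $g-d$, and let $v_i$ be the counts at that time. Ville's inequality for the second supermartingale bounds the conditional probability of reaching $B$ at a count $u\ge v_i+d$ by

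$$\sqrt{M_i(v_i)/B}\;e^{-\theta^2d/32}\le\sqrt{M_i(v_i)/B}\;e^{-\Lambda}.$$

We sum this over the at most $\mu$ surviving members of $I$. By Cauchy–Schwarz, the sum is at most

$$e^{-\Lambda}\Big(\frac\mu B\sum_{i\in I}M_i(v_i)\Big)^{1/2}.$$

Optional stopping gives $\mathbb EM_i(v_i)\le1$ for every $i\in I$, whether or not it survived. Also $1/B=O(zQ(z))$. By Jensen's inequality, the old individuals contribute

$$O\big(ne^{-\Lambda}\sqrt{zw_j}\big)=O(nw_j/z^2).$$

**Summation.** The blocks of $[U,2U)$ together contribute $O(nw_j\Lambda)$. Since $z^2\le2\ln(2^j/w_j)$, we have $\Lambda=O(\ln((j+2)/w_j))$. Monotonicity of $\psi$ gives $\sum_jw_j\ln(j+2)=O(V)$. Finally, apply $w\ln(y/w)\le y$ with $y=V/(j+2)^2$:

$$\sum_jw_j\ln\frac1{w_j}\le\sum_j\Big(w_j\ln\frac{(j+2)^2}V+\frac V{(j+2)^2}\Big)=O\big(V\ln(1/V)\big).\qquad\square$$

*Proof of the theorem.* The general bound follows from (1) and Lemma 4.2. For the stated family and $\kappa\ge1$,

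$$Q(\psi(u))\asymp\frac{e^{-\kappa}}{u\,(\ln eu)^c\,\psi(u)},\qquad\psi(u)\ge\sqrt{2\ln(eu)},\qquad\psi(u)\sim\sqrt{2\ln u}.$$

If $c>1/2$, then $V=O_c(e^{-\kappa})$, so $\mathbb P(F^g)=O_c(n\kappa e^{-\kappa})$. If $c\le1/2$, then $\sum_uQ(\psi(u))$ diverges. The radius is valid for large $\kappa$ by Lemma 4.1, and Theorem 1 gives $R=1$. □

## 5 PROOF OF THEOREM 4

**Claim:** Let $\mu=\lambda=1$ and $2u\beta(u)^2=\alpha\ln u+\kappa$. Let $P^*$ be the supremum of $\mathbb P(F^g)$ over $g$, $\epsilon$ and offspring rules, and let $\varphi=(1+\sqrt5)/2$.

- If $\alpha>\varphi^{-5}\approx0.0902$, then $P^*\to0$ as $\kappa\to\infty$.
- If $0<\alpha<\varphi^{-5}$, then $P^*=1$ for all sufficiently large $\kappa$.

This case differs from Section 2 because a single elite is evaluated as often as its challenger, which dilutes its luck. The dilution is measured by

$$H(r)\overset{\rm def}=\sqrt{1+r}+\frac{1+r}{\sqrt r},$$

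where $r$ is the ratio of new to inherited evaluations. The equation $H'(r)=0$ reduces to $r^2+r=1$. Hence $\min H=H(1/\varphi)=\varphi^{5/2}$.

*Proof.* **Above the threshold.** Choose $\alpha'>1$ and $\eta\in(0,1)$ with $(1-\eta)^4\varphi^5\alpha\ge\alpha'$. Fix a target $\delta$. Generation 1 is covered by Lemma 4.1, so let $g\ge2$, and let $v$ be the elite's inherited count. By Lemma 4.2, there is $\kappa'=\kappa'(\alpha',\delta)$ such that, with probability at least $1-\delta/2$,

$$2S(v)^2/v\le\alpha'\ln v+\kappa'. \tag{4}$$

Apply Lemma 4.1 to the radius $\eta\beta$. For large $\kappa$, with probability at least $1-\delta/2$, the first $s$ new evaluations of each individual have centered sum at most $\eta s\beta(s)$ in absolute value, for all $s$.

Suppose that both events hold and that the generation fails after $s=rv$ evaluations of each individual. Since $u\beta(u)$ is increasing, (1) gives

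$$|S(v)|>(1-\eta)(v+s)\big(\beta(v+s)+\beta(s)\big).$$

For $r<1$, we have $(\alpha\ln v+\kappa)/(\alpha\ln s+\kappa)\le r^{-\alpha/\kappa}$. Therefore, for every $r$,

$$\frac{(v+s)(\beta(v+s)+\beta(s))}{v\beta(v)}\ge\sqrt{1+r}+\frac{1+r}{\sqrt r}\min\{1,r^{\alpha/(2\kappa)}\}.$$

For $\kappa\ge2\alpha$, the right side exceeds $r^{-1/4}$. As $\kappa\to\infty$, it converges to $H$ uniformly away from $0$. So its infimum is at least $(1-\eta)\varphi^{5/2}$ for large $\kappa$. We obtain

$$2S(v)^2/v>(1-\eta)^4\varphi^5(\alpha\ln v+\kappa),$$

which contradicts (4) for large $\kappa$. Thus $P^*\le\delta$.

**Below the threshold.** Fix $\kappa\ge\alpha$, so that $\beta$ decreases. By Lemma 4.1, take it large enough that $\mathbb P(\exists u:|\hat f(u)-f|\ge\beta(u)/2)\le1/4$ for every law. Choose $\alpha\varphi^5<\gamma<\gamma'<1$. For an integer $U\to\infty$, put

$$y=\sqrt{\frac{\gamma\ln U}{2U}},\quad x=y-\beta(U),\quad\epsilon=\frac1U,\quad\rho=(\ln U)^{-1/4},\quad g=\lceil U^{\gamma'}\rceil .$$

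Then $x$ is positive and of the same order as $y$. Write $D=D_{1/2+x}$. Starting from a parent of type $D$, the offspring rule repeats the following *trial*.

1. Offer a copy of $D$. By the stopping rule, the survivor has radius below $\epsilon$ from then on.
2. Offer a coin. The trial *succeeds* if the coin is returned with count in $[(1-\rho)U,(1+\rho)U]$.
3. If the coin is returned with another count, offer copies of $D$ until it is discarded.

After the first success, the rule offers $D_0$ through generation $g-1$, and $D_{1/2+2\epsilon}$ in generation $g$.

*A trial succeeds with probability at least $U^{-\gamma-o(1)}$.* Let $M=\lfloor(1+\rho)U\rfloor$ and $e_s=\hat f(s)-1/2-y$. Let $E$ be the event that $|e_s|<\beta(s)/2$ and $s|e_s|\le2\sqrt U$ for all $s\le M$. Under the Bernoulli$(1/2+y)$ law, $E$ has probability at least $1/2$, by the choice of $\kappa$ and Kolmogorov's inequality.

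Step 2 stops when $|e_s+\beta(U)|+\epsilon>\beta(s)+\beta_D$, where the elite's radius satisfies $0<\beta_D<\epsilon$. On $E$, this cannot happen for $s\le U/5$, because there $\beta(U)+\epsilon\le\beta(s)/2$. For $U/5\le s\le M$, we have $|e_s|+\epsilon=o(\rho\beta(U))$, while

$$\beta((1\mp\rho)U)=\big(1\pm(\tfrac12+o(1))\rho\big)\beta(U).$$

So $E$ implies success. On $E$, the log-likelihood ratio of the first $M$ evaluations against the fair coin is

$$(2+o(1))My^2+O(y\sqrt U)=(\gamma+o(1))\ln U,$$

which gives the stated probability.

*Trials are short.* Except with probability $4/U^2$, a coin satisfies $|\hat f(u)-1/2|\le\sqrt{\ln(Uu)/u}$ for all $u$. Suppose such a coin survives a generation of step 3 with $s$ new evaluations and final count $u$. Then

$$\sqrt{\ln(Uu)/u}>x-\epsilon+\beta(s).$$

This forces $u\le U^2$ and $s\ge\kappa u/(6\ln U)$. The trial therefore lasts $O(\ln^2U)$ generations. With probability $1-o(1)$, a success occurs within $\lceil U^{(\gamma+\gamma')/2}\rceil$ trials and before generation $g$.

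*Generation $g$ fails.* At the count $u_0$ of the success, the stopping rule gives $S(u_0)\ge(1-o(1))yU$. Since $yU/\sqrt U\to\infty$, Kolmogorov's inequality shows that, with probability $1-o(1)$,

$$S(u)\ge(1-o(1))\sqrt{\gamma U\ln U/2}\qquad\text{for all }u_0\le u\le2U. \tag{5}$$

Each $D_0$ is then discarded after $O(1)$ evaluations. The coin enters generation $g$ with count $v=(1+o(1))U$, and it has the larger empirical mean as long as $s\le U/\varphi$. At $s=\lfloor U/\varphi\rfloor$,

$$(v+s)\big(\beta(v+s)+\beta(s)+\epsilon\big)=(1+o(1))\sqrt{\alpha\varphi^5U\ln U/2}.$$

By (5), this is less than $S(v+s)$, so the stopping rule is met by then. The coin is returned although it is $2\epsilon$ worse than its challenger. Hence $\mathbb P(F^g)\to1$. □

## 6 PROOF OF THEOREM 5

**Claim:** (a) The radius of [12],

$$\beta(u,t)=\sqrt{\frac1{2u}\ln\frac{nkt^4u^2}\delta},\qquad k=\frac{\pi^6}{540},$$

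gives $\mathbb P(F^g)\le\delta$ for all $\mu,\lambda,\epsilon,g$ and all offspring rules.

(b) For every $\delta$ and every $\eta>0$, there is a radius satisfying

$$n\sum_{t\ge1}\sum_{u\ge1}e^{-2u\beta(u,t)^2}\le\delta \tag{6}$$

for which $(1+1)$ LUCIE has $\mathbb P(F^g)\ge1-\eta$, for some $\epsilon$, $g$ and offspring rule.

Theorem 4.1 of [12] states that (6) implies $\mathbb P(F^g)\le\delta$. Its proof applies Hoeffding's inequality to the members of generation $g$, although their evaluations determined that membership. Part (b) shows that the statement itself fails. Part (a) recovers it for the published radius, by what amounts to a bound on an expected last exit time, a quantity studied by Lai [11].

*Proof of (a).* Since $t\ge2$, we have

$$2u\beta(u,t)^2\ge\ell(u)\overset{\rm def}=\ln(u^2/x),\qquad x=\frac\delta{16kn}<e^{-4.7}.$$

Let $a_0>1$ solve $\ell(a_0)=2a_0$. Then $a_0\ge3.5$. No count below $a_0$ is misrated, because the radius there is at least $1$.

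Put $a_{j+1}=a_j(1+1/\ell(a_j))$. By (2), a given individual is misrated at some count in $[a_j,a_{j+1})$ with probability at most

$$2\exp\big(-\ell(a_j)\,a_j/a_{j+1}\big)\le2ex/a_j^2.$$

To end generation $g$ with such a count, it must have been born in the last $\lfloor a_{j+1}\rfloor$ generations. There are at most $na_{j+1}$ such individuals. Since $\ell(a_j)\ge7$,

$$\sum_j\frac{a_{j+1}}{a_j^2}\le\Big(\frac87\Big)^2\sum_j\ell(a_j)\Big(\frac1{a_j}-\frac1{a_{j+1}}\Big)\le\Big(\frac87\Big)^2\int_{a_0}^\infty\frac{\ell(u)}{u^2}\,du=\Big(\frac87\Big)^2\Big(2+\frac2{a_0}\Big)<3.4 .$$

By (1), $\mathbb P(F^g)\le6.8\,e\,nx<\delta$. □

*Proof of (b).* The radius will be narrow at two points only. We find a lucky coin at the first and steer it to the second.

Let $U$ be a large integer, $\Lambda=\ln(12/\delta)$, $\epsilon=\sqrt{\Lambda/(2U)}$, and $\beta_0(u,t)=\sqrt{\ln(Uu^2t^2)/(2u)}$. Define

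$$\beta(u,t)=\begin{cases}\epsilon&\text{if }t=U+1\text{ and }u\in\{U,3U\},\\ \max\{\beta_0(u,t),1/8\}&\text{if }U<u<3U\text{ and }u\ne2U,\\ \beta_0(u,t)&\text{otherwise.}\end{cases}$$

The left side of (6) is at most $\delta/3+O(1/U)$. Note that $t=s+1$ once both individuals have been evaluated $s$ times in a generation.

Choose $K>9$ with $e^{-(K-9)^2\Lambda/2}\le\eta/3$. Call a coin *typical* if $|\hat f(u)-1/2|<0.9\,\beta_0(u,u+1)$ for all $u$. By Hoeffding's inequality, this has probability $1-o(1)$ as $U\to\infty$. For large $U$, a typical coin has $|\hat f(u)-1/2|\le0.01$ at all counts $u\ge U$.

**Search.** Start with $D_{1/2+K\epsilon}$ and offer $D_0$ for $U^2$ generations. Afterwards, the elite's radius at $t=U+1$ is below $\epsilon$. Then offer coins until one is returned, for at most $M$ generations.

With a typical coin, the generation cannot stop at $s<U$, because there $(K+1)\epsilon<0.1\,\beta_0(s,s+1)$. The coin cannot be returned at $s>U$, since that requires an error above $\beta_0(s,s+1)$. It is returned at $s=U$ if $\hat f(U)>1/2+(K+1)\epsilon$. The probability of this inequality tends to $Q((K+1)\sqrt{2\Lambda})>0$.

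We can therefore choose $M$, independently of $U$, so that a typical coin is returned with probability at least $1-\eta/3-o(1)$. It has count $U$ and $S(U)\ge K\epsilon U$.

**Steering.** Offer $D_0$ through generation $U^2+M$. Each such generation takes $O(\ln U)$ evaluations, so the coin survives with count at most $3U/2$.

Next offer $D_{0.45}$. The coin leads by between $0.04$ and $0.06$, so its radius of at least $1/8$ prevents stopping before count $2U$. At that count both radii are $o(1)$, and the coin is returned.

**Failure.** In generation $g=U^2+M+2$, offer $D_{1/2+2\epsilon}$. The coin's radius prevents stopping before $s=U$. At $s=U$ both radii equal $\epsilon$, and the coin is returned if $S(3U)>9\epsilon U$.

The evaluations after count $U$ are independent of the search. By Hoeffding's inequality, their centered sum is at most $-(K-9)\epsilon U$ with probability at most $\eta/3$. Hence $\mathbb P(F^g)\ge1-2\eta/3-o(1)$. □

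**Scope.** The lower bounds are worst-case statements that use small tolerances and noise-free competitors. For general radii, Theorem 3 requires a factor $\ln\ln u$ more in the series than Theorem 1, and we do not know whether it can be removed. We have not determined the threshold for $\mu=1<\lambda$ or the boundary case $\alpha=\varphi^{-5}$. The runtime theorems of [12] are not addressed here.

## REFERENCES

[1] Sepehr Assadi and Chen Wang. 2020. Exploration with Limited Memory: Streaming Algorithms for Coin Tossing, Noisy Comparisons, and Multi-Armed Bandits. In *STOC 2020*.

[2] Erfan Darzi and Buse Demir. 2026. The Winner's Curse in Recursive Self-Improvement. arXiv:2612.35155.

[3] William Feller. 1968. *An Introduction to Probability Theory and Its Applications*, Vol. 1 (3rd ed.). Wiley.

[4] Theodore E. Harris. 1960. A Lower Bound for the Critical Probability in a Certain Percolation Process. *Proceedings of the Cambridge Philosophical Society* 56.

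[5] Steven R. Howard, Aaditya Ramdas, Jon McAuliffe, and Jasjeet Sekhon. 2021. Time-uniform, Nonparametric, Nonasymptotic Confidence Sequences. *Annals of Statistics* 49, 2.

[6] Pao-Lu Hsu and Herbert Robbins. 1947. Complete Convergence and the Law of Large Numbers. *Proceedings of the National Academy of Sciences* 33, 2.

[7] Litao Hu and Yutong Tang. 2026. The Winner's Curse in LLM Self-Improvement Loops: Selection Noise, Lock-in, and Acceptance Rules. arXiv:2610.09239.

[8] Kevin Jamieson, Matthew Malloy, Robert Nowak, and Sébastien Bubeck. 2014. lil' UCB: An Optimal Exploration Algorithm for Multi-Armed Bandits. In *COLT 2014*.

[9] Tianyuan Jin, Keke Huang, Jing Tang, and Xiaokui Xiao. 2021. Optimal Streaming Algorithms for Multi-Armed Bandits. In *ICML 2021*.

[10] Shivaram Kalyanakrishnan, Ambuj Tewari, Peter Auer, and Peter Stone. 2012. PAC Subset Selection in Stochastic Multi-armed Bandits. In *ICML 2012*.

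[11] Tze Leung Lai. 1976. On r-Quick Convergence and a Conjecture of Strassen. *Annals of Probability* 4, 4.

[12] Erwan Lecarpentier, Paul Templier, Emmanuel Rachelson, and Dennis G. Wilson. 2022. LUCIE: An Evaluation and Selection Method for Stochastic Problems, with Appendix. In *GECCO '22*.

[13] Iosif Pinelis. 2006. On Normal Domination of (Super)martingales. *Electronic Journal of Probability* 11. Numbering as in arXiv:math/0512382.

[14] Jaehyeok Shin, Aaditya Ramdas, and Alessandro Rinaldo. 2019. Are Sample Means in Multi-Armed Bandits Positively or Negatively Biased? In *NeurIPS 2019*.
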